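# A Short Proof of Stable Recovery in a Union of Subspaces

Claude

*Autonomous unpublished manuscript*

***Abstract*—Reeves gave a non-asymptotic error bound for least squares over a finite union of affine subspaces, with a Gaussian sensing matrix and arbitrary fixed signal and noise. This paper gives a short, self-contained proof with the same constant and exponent and half the failure probability. The proof rests on one Laplace transform inequality, from which the distance between the signal and each subspace cancels by Cauchy–Schwarz. The original bound is obtained whenever a subspace nearest to the signal has maximal dimension, and in particular whenever the dimensions are equal. For arbitrary dimensions we show that the original statement is false, and the same proof gives a corrected bound.**

## I. Introduction

Let a signal $\mathbf{x}^\star\in\mathbb{R}^n$ be observed through
$$\mathbf{y}=A\mathbf{x}^\star+\mathbf{w},$$
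where $A$ is an $m\times n$ matrix with i.i.d. $N(0,1/m)$ entries, and the signal and the noise $\mathbf{w}$ are fixed vectors. Given affine subspaces $\mathcal{M}_1,\dots,\mathcal{M}_N$ of dimensions $d_i$, with $d=\max_i d_i<m$, the least squares estimator is
$$\hat{\mathbf{x}}\in\arg\min_{\mathbf{x}\in\mathcal{M}}\|\mathbf{y}-A\mathbf{x}\|^2,\qquad \mathcal{M}=\bigcup_{i=1}^N\mathcal{M}_i. \tag{1}$$
The goal is to compare its error with $\|\mathbf{w}\|$ and $\rho_{\mathcal{M}}(\mathbf{x}^\star)$, where $\rho_{\mathcal{S}}$ denotes Euclidean distance to a set $\mathcal{S}$.

One line of work (e.g. [2]–[4]) obtains stability from restricted isometry properties. Its guarantees hold for all signals at once, but they do not reach down to $m=d+1$.

A second line (e.g. [5]–[7]) fixes the signal and uses the distribution of least squares on each subspace. In this way Reeves [1] bounded the error of (1) for every $m>d$. His argument is the only one we know for that bound. It passes through an exact bivariate law and a set of tail estimates, whose proofs are omitted in [1].

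We prove the bound without either ingredient (Table I). The main idea is to apply the *same* exponential weight to every subspace, instead of finding the best tail estimate for each. A subspace with normalized squared distance $\gamma$ (noise included) then contributes a negative power of
$$(1+\lambda\gamma)(1+\lambda v^2/\gamma)\ \ge\ (1+\lambda v)^2, \tag{2}$$
where $\lambda,v\ge0$ are common to all subspaces. The first factor comes from the residual and the second from the reconstruction error. The right side does not involve $\gamma$, so near and far subspaces need not be distinguished.

TABLE I
Steps of the original argument and their replacements.

| Step in [1] | This paper |
|---|---|
| Joint law as a beta mixture of noncentral chi-squares, with a separate case at zero distance (Theorem 3) | Reduction to the central case by $e^x\ge1+x$ |
| Three truncated tail exponents (Lemma 1) | Two substitutions in one Laplace transform bound |
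| Subspace-dependent sum (Theorem 4), then a worst-case analysis by differentiation | Inequality (2) |

From [1] we keep the comparison of the smallest residual with that of one good subspace, and the final choice of parameters.

## II. Main Result

Write $\nu=m-d$ and $\mathcal{L}(x)=\log x+1/x-1$ for $x>0$. This function is positive except at $x=1$. Let $\mathcal{L}^{-1}$ be the inverse of its restriction to $[1,\infty)$. The constant and exponent of [1] are
$$s_{m,d,N}=\frac{m+1}{\nu+1}\Big[\mathcal{L}^{-1}\Big(\frac{\log N}{\nu}\Big)\Big]^2,\qquad \Delta(t)=2\mathcal{L}\bigg(\frac{t}{1+\sqrt{t\mathcal{L}(t)}}\bigg).$$

**Theorem 1.** *In the setting of Section I, let*
$$D=\min_{i}\ \frac{m-d_i}{m-d}\,\big(\rho^2_{\mathcal{M}_i}(\mathbf{x}^\star)+\|\mathbf{w}\|^2\big).$$
*For each $t\ge1$, with probability at least $1-\exp(-\frac{m-d}{2}\Delta(t))$, every solution of (1) satisfies*
$$\|\hat{\mathbf{x}}-\mathbf{x}^\star\|^2\le s_{m,d,N}\cdot D\cdot t-\|\mathbf{w}\|^2. \tag{3}$$
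*If some subspace nearest to $\mathbf{x}^\star$ has dimension $d$, then $D=\rho^2_{\mathcal{M}}(\mathbf{x}^\star)+\|\mathbf{w}\|^2$.*

The relation to the original statement is as follows.

- Theorem 1 of [1] asserts (3) with $\rho^2_{\mathcal{M}}(\mathbf{x}^\star)+\|\mathbf{w}\|^2$ in place of $D$ and failure probability $2\exp(-\frac{m-d}{2}\Delta(t))$. (The symbol $k$ printed in its exponent stands for $d$.) When a nearest subspace has dimension $d$, we obtain that assertion without the factor $2$.
- For unrestricted dimensions the original assertion is false; see Section II-A. The correction $D$ costs at most a factor $m/(m-d)$, so stability for every $m>d$ remains true.
- The correction disappears if each $\mathcal{M}_i$ is enlarged to dimension $d$ before (1) is solved. This enlargement cannot increase $\rho_{\mathcal{M}}(\mathbf{x}^\star)$.

**Theorem 2.** *If $m>d+2$, then*
$$\mathbf{E}\|\hat{\mathbf{x}}-\mathbf{x}^\star\|^2\le s_{m,d,N}\Big(1+\int_1^\infty e^{-\nu\Delta(t)/2}\,dt\Big)D-\|\mathbf{w}\|^2<\infty.$$

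*Proof.* As in [1], integrate the tail bound that Theorem 1 gives for $\|\hat{\mathbf{x}}-\mathbf{x}^\star\|^2+\|\mathbf{w}\|^2$. The integral converges because $\Delta(t)\sim\log t$ and $\nu>2$. □

### A. Why unequal dimensions need a correction

This example is not used in the proof of Theorem 1. Take $d\ge2$, $m=2d$, $n=2d+1$, $\mathbf{w}=0$, and
$$\mathbf{x}^\star=\mathbf{e}_1+\mathbf{e}_2/\sqrt2,\qquad \mathcal{M}_1=\operatorname{span}(\mathbf{e}_2),\qquad \mathcal{M}_2=\operatorname{span}(\mathbf{e}_3,\dots,\mathbf{e}_{d+2}).$$
The squared distances from $\mathbf{x}^\star$ to the two subspaces are $1$ and $3/2$.

By (4) and (5) below, the squared residuals have laws $\chi^2_{2d-1}/(2d)$ and $\frac32\chi^2_d/(2d)$. As $d\to\infty$ they tend in probability to $1$ and $3/4$, so (1) selects $\mathcal{M}_2$ with probability tending to one. The squared error on $\mathcal{M}_2$ has law $\frac32(1+\chi^2_d/\chi^2_{d+1})$, and hence
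$$\|\hat{\mathbf{x}}-\mathbf{x}^\star\|^2\to3\quad\text{in probability}.$$

On the other hand, $\rho_{\mathcal{M}}(\mathbf{x}^\star)=1$ and $s_{2d,d,2}\to2$. At $t=5/4$, the statement in [1] would bound the squared error by $5/2+o(1)$ with probability tending to one, a contradiction. The invalid step is in [1, Section IV-B], where $d_i$ is replaced by $d$ in the upper tail of the residual. At a given distance, a subspace of lower dimension leaves a larger residual.

Here $D=3/2$, so the right side of (3) tends to $3t$ for every $t>1$. The corrected bound is therefore asymptotically sharp in this example.

## III. Exponential moments of least squares

Fix one affine subspace $\mathcal{S}$ of dimension $\ell\le d$, and let $\hat{\mathbf{x}}_{\mathcal{S}}$ be its almost surely unique least squares solution. Define
$$\sigma^2=\rho_{\mathcal{S}}^2(\mathbf{x}^\star)+\|\mathbf{w}\|^2,\qquad R=m\|\mathbf{y}-A\hat{\mathbf{x}}_{\mathcal{S}}\|^2,\qquad Z=\|\hat{\mathbf{x}}_{\mathcal{S}}-\mathbf{x}^\star\|^2+\|\mathbf{w}\|^2.$$
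If $\sigma=0$ then $R=Z=0$ almost surely, so suppose for now that $\sigma>0$.

Write $\mathcal{S}=\mathbf{p}+\operatorname{range}(P)$, where $\mathbf{p}$ is the point of $\mathcal{S}$ nearest to $\mathbf{x}^\star$ and $P$ has $\ell$ orthonormal columns. Set
$$G=\sqrt m\,AP,\qquad \mathbf{z}=\frac{\sqrt m}{\sigma}\big(A(\mathbf{x}^\star-\mathbf{p})+\mathbf{w}\big).$$
The matrix $G$ is standard Gaussian. It is independent of $\mathbf{z}$ because $\mathbf{x}^\star-\mathbf{p}$ is orthogonal to the columns of $P$. The vector $\mathbf{z}$ is Gaussian with covariance $\kappa I$ and $\|\mathbf{E}\mathbf{z}\|^2=m(1-\kappa)$, where $\kappa=\rho^2_{\mathcal{S}}(\mathbf{x}^\star)/\sigma^2\in[0,1]$.

With $G^\dagger=(G^TG)^{-1}G^T$, let
$$V=\|GG^\dagger\mathbf{z}\|^2,\qquad U=\|\mathbf{z}\|^2-V,\qquad T=V/\|G^\dagger\mathbf{z}\|^2.$$
(If $\ell=0$, take $V=0$ and let $T$ be an independent $\chi^2_{m+1}$ variable.) Since $\hat{\mathbf{x}}_{\mathcal{S}}=\mathbf{p}+\sigma PG^\dagger\mathbf{z}$, Pythagoras' theorem gives
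$$R=\sigma^2U,\qquad Z=\sigma^2(1+V/T). \tag{4}$$

**Lemma 1.** *For all $a,b,c>-1$,*
$$\mathbf{E}\,e^{-(aU+bV+cT)/2}\le(1+a)^{-\frac{m-\ell}{2}}(1+b)^{-\frac{\ell}{2}}(1+c)^{-\frac{m-\ell+1}{2}}.$$

*Proof.* First let $\kappa=1$, so that $\mathbf{z}$ is standard Gaussian. Then equality holds, because
$$U\sim\chi^2_{m-\ell},\quad V\sim\chi^2_\ell,\quad T\sim\chi^2_{m-\ell+1}\quad\text{are independent}. \tag{5}$$
This is immediate for $\ell=0$. Otherwise put $W=G^TG$ and $\boldsymbol{\xi}=W^{-1/2}G^T\mathbf{z}$. Given $G$, the variables $\boldsymbol{\xi}\sim N(0,I_\ell)$ and $U\sim\chi^2_{m-\ell}$ are independent, so $G,\boldsymbol{\xi},U$ are mutually independent. We have $V=\|\boldsymbol{\xi}\|^2$ and $T=\|\boldsymbol{\xi}\|^2/\boldsymbol{\xi}^TW^{-1}\boldsymbol{\xi}$. By right rotation invariance of $G$, the law of $T$ given $(\boldsymbol{\xi},U)$ is that of $1/(W^{-1})_{11}$. This is the squared distance from the first column of $G$ to the span of the others, which is $\chi^2_{m-\ell+1}$.

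Now let $\kappa$ be arbitrary. By left rotation invariance of $G$,
$$(U,V,T)\overset{D}{=}\big(\|\mathbf{z}\|^2U_0,\ \|\mathbf{z}\|^2V_0,\ T_0\big),$$
where $(U_0,V_0,T_0)$ is computed with $\mathbf{e}_1$ in place of $\mathbf{z}$ and is independent of $\mathbf{z}$. Condition on this triple. Since $U_0,V_0\ge0$ sum to one, $\zeta=aU_0+bV_0$ exceeds $-1$. A Gaussian integral and $e^x\ge1+x$ give
$$\mathbf{E}_{\mathbf{z}}\,e^{-\zeta\|\mathbf{z}\|^2/2}=\Big[(1+\zeta\kappa)\exp\Big(\frac{\zeta(1-\kappa)}{1+\zeta\kappa}\Big)\Big]^{-m/2}\le(1+\zeta)^{-m/2},$$
with equality at $\kappa=1$. Multiplying by $e^{-cT_0/2}$ and averaging shows that the expectation in the lemma is largest at $\kappa=1$. □

The next lemma takes two special cases. The bound in part (b) does not depend on the subspace, the signal or the noise.

**Lemma 2.** *The following hold for every affine subspace of dimension $\ell\le d$.*

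*(a) Let $D_{\mathcal{S}}=\frac{m-\ell}{\nu}\sigma^2$. If $\alpha\ge0$ and $\alpha D_{\mathcal{S}}<1$, then*
$$\mathbf{E}\,e^{\alpha R/2}\le(1-\alpha D_{\mathcal{S}})^{-\nu/2}.$$

*(b) If $\tau>0$, $v\ge1$ and $\lambda=1-1/v$, then*
$$\mathbf{E}\Big[e^{\frac{\lambda}{2}(\nu-R/\tau)}\,\mathbf{1}\Big(Z\ge\tfrac{m+1}{\nu+1}v^2\tau\Big)\Big]\le e^{-\nu\mathcal{L}(v)}.$$

*Proof.* Both parts are trivial if $\sigma=0$, so let $\sigma>0$. We use Bernoulli's inequality $(1+x)^q\ge1+qx$, valid for $x>-1$ and $q\ge1$.

For (a), Lemma 1 with $a=-\alpha\sigma^2$ and $b=c=0$ gives the bound $(1-\alpha\sigma^2)^{-(m-\ell)/2}$. Now apply Bernoulli's inequality with $q=(m-\ell)/\nu$.

For (b), put
$$\gamma=\frac{\sigma^2}{\tau},\qquad h=\frac{m+1}{\nu+1}\cdot\frac{v^2}{\gamma},\qquad \eta=\frac{\lambda\nu}{m+1}.$$
By (4), $R/\tau=\gamma U$ and the event in (b) is $\{T+V-hT\ge0\}$. Its indicator is at most $\exp\big(\frac{\eta}{2(1+\eta)}(T+V-hT)\big)$. Apply Lemma 1 with
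$$1+a=1+\lambda\gamma,\qquad 1+b=\frac1{1+\eta},\qquad 1+c=\frac{1+\eta h}{1+\eta}.$$
Since $m-\ell\ge\nu$, the expectation in (b) is at most
$$\begin{aligned}
&e^{\lambda\nu/2}\,(1+\eta)^{\frac{m+1}{2}}\,(1+\lambda\gamma)^{-\frac\nu2}\Big(1+\frac{\nu}{\nu+1}\cdot\frac{\lambda v^2}{\gamma}\Big)^{-\frac{\nu+1}{2}}\\
&\qquad\le e^{\lambda\nu}\big[(1+\lambda\gamma)(1+\lambda v^2/\gamma)\big]^{-\nu/2}\\
&\qquad\le e^{\lambda\nu}(1+\lambda v)^{-\nu}\ =\ e^{-\nu\mathcal{L}(v)}.
\end{aligned}$$
The first inequality uses $1+\eta\le e^\eta$ and Bernoulli's inequality with $q=(\nu+1)/\nu$. The second is the Cauchy–Schwarz inequality (2). The equality holds because $1+\lambda v=v$. □

Several ingredients of this section have earlier sources:

- The central laws (5) are classical in regression with a Gaussian design; see Breiman and Freedman [8] and Leeb [9]. Versions for compressed sensing appear in [5]–[7], and the noncentral extension is stated in [1].
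- Bounding the exponential moment of a quadratic form by a Gaussian one is a familiar technique; see e.g. Hsu, Kakade and Zhang [10].
- Clearing the denominator of a chi-square ratio before exponentiating is the device used by Dasgupta and Gupta [11] for the Johnson–Lindenstrauss lemma.

## IV. From one subspace to the union

Lemma 2(b) says that a large error is unlikely to come with a small residual. Lemma 2(a) says that the smallest residual is unlikely to be large. We choose parameters that make the two bounds equal and then average them. Since $\Delta(1)=0$, we may assume $t>1$.

### A. Choice of parameters

Expanding the definition of $\mathcal{L}$ gives
$$2\mathcal{L}(u)-\mathcal{L}(u^2/t)=\mathcal{L}(t)-(t/u-1)^2/t.$$
The left side is negative at $u=1$ and positive at $u=\sqrt t$, so it vanishes at some $u\in(1,\sqrt t)$. The right side identifies this root as $u=t/(1+\sqrt{t\mathcal{L}(t)})$. Thus $r=t/u^2$ satisfies
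$$r>1,\qquad \mathcal{L}(1/r)=2\mathcal{L}(u)=\Delta(t)>0. \tag{6}$$

Next let $v_0=\mathcal{L}^{-1}(\frac{\log N}{\nu})$ and $v=v_0u>1$. Since $\mathcal{L}(v_0u)-\mathcal{L}(v_0)-\mathcal{L}(u)=(1-1/v_0)(1-1/u)\ge0$, we have
$$Ne^{-\nu\mathcal{L}(v)}\le e^{-\nu\Delta(t)/2},\qquad \tfrac{m+1}{\nu+1}\,v^2r=s_{m,d,N}\cdot t. \tag{7}$$

### B. Proof of Theorem 1

Let $R_i$ and $Z_i$ be the variables of Section III for $\mathcal{S}=\mathcal{M}_i$. Fix any $D'>D$ (this allows for $D=0$), and put
$$\tau=rD',\qquad \lambda=1-1/v,\qquad \mu=r-1,\qquad X=\tfrac12\big(\nu-\min_iR_i/\tau\big).$$
Let $\mathcal{E}$ be the event that some solution of (1) has $\|\hat{\mathbf{x}}-\mathbf{x}^\star\|^2+\|\mathbf{w}\|^2\ge s_{m,d,N}D't$.

On $\mathcal{E}$, some index $i$ minimizing $R_i$ has $Z_i\ge\frac{m+1}{\nu+1}v^2\tau$. Summing Lemma 2(b) over $i$ and using (7) gives
$$\mathbf{E}\big[e^{\lambda X}\mathbf{1}(\mathcal{E})\big]\le Ne^{-\nu\mathcal{L}(v)}\le e^{-\nu\Delta(t)/2}. \tag{8}$$

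Let $j$ attain the minimum that defines $D$. Then $\min_iR_i\le R_j$ and $\mu D/\tau\le1-1/r$. Lemma 2(a) with $\alpha=\mu/\tau$, followed by (6), gives
$$\mathbf{E}\,e^{-\mu X}\le e^{-\mu\nu/2}\,r^{\nu/2}=e^{-\nu\mathcal{L}(1/r)/2}=e^{-\nu\Delta(t)/2}. \tag{9}$$

Finally, $\lambda,\mu>0$ and $e^x\ge1+x$ imply
$$1\le\frac{\mu\,e^{\lambda X}+\lambda\,e^{-\mu X}}{\lambda+\mu}.$$
Multiply by $\mathbf{1}(\mathcal{E})$ and take expectations. By (8) and (9), $\mathbf{P}[\mathcal{E}]\le e^{-\nu\Delta(t)/2}$. Letting $D'\downarrow D$ proves (3). The last sentence of the theorem holds because $(m-d_i)/(m-d)\ge1$, with equality when $d_i=d$. □

## V. Discussion

Two facts account for the stability of least squares at every $m>d$. Fixed noise is no worse, in the sense of Lemma 1, than approximation error of the same energy. Also, moving a subspace away from the signal makes a large error more likely and a small residual less likely, and (2) shows that these effects offset each other.

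The factor $2$ in [1] comes from adding two tail probabilities. Averaging the exponential moments avoids it, in the spirit of Rio's lemma on Chernoff bounds for sums of dependent variables (see [12]).

The dimension factor in $D$ enters only through Lemma 2(a). It reflects the tendency of unpenalized least squares to favor larger subspaces, and Section II-A shows that it cannot be dropped.
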